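# Lower Bounds for Implementations of the Goemans-Williamson Clustering Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cole, Hariharan, Lewenstein and Porat made Goemans-Williamson clustering run in nearly linear time by allowing a relative error of $1/n^k$ on each edge. We prove limits on every implementation with this kind of error. For Generalized Steiner Trees, the procedure is P-hard with error $1/n^\delta$, for any constant $\delta>0$. This holds on planar graphs, and even for distinguishing output costs that differ by a factor of $2-\delta$. The procedure also needs $\Omega(n\log n)$ algebraic operations when $k\ge3$, and $\Omega(n^2/r^5)$ space in $r$ streaming passes when $k\ge2$. Prize Collecting Steiner Trees behave differently. When lengths and penalties are at most polynomially larger than the shortest edge, the exact procedure is P-hard, but the procedure with error $1/n^k$ is in NC for every constant $k$.

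## 1 Introduction

The clustering procedure of Goemans and Williamson [9], which extends that of Agrawal, Klein and Ravi [1], underlies many approximation algorithms for network design. It keeps the vertices partitioned into subsets and grows the *active* subsets at a common rate. When the growth from the two ends of an edge covers its length, the edge is selected and the two subsets are merged.

On a graph with $n$ vertices and $m$ edges, the original implementation took $O(n^2\log n)$ time. It was improved by Klein [13], by Gabow, Goemans and Williamson [7], and by Gabow and Pettie [8]. Cole, Hariharan, Lewenstein and Porat [4] obtained $O(k(n+m)\log^2n)$ time and $O(n+m)$ space by letting the growth on an edge exceed its length by a factor of up to $1+1/n^k$. We call such an execution a *run with error* $1/n^k$. Hegde, Indyk and Schmidt [11] later gave a variant whose running time depends on the precision of the input.

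We ask how much more this error can buy, in time, in space, or in parallel time. Lenzen and Patt-Shamir [14] and Coupette, Montaseri and Lenzen [5] obtain parallelism by changing the procedure so that activity is updated only occasionally. For polynomially bounded lengths, the algorithm of [5] gives a $(2+\epsilon)$-approximation in $\tilde O(\epsilon^{-3})$ parallel time or streaming passes. These bounds are polynomial at the accuracy of [4]. We know of no earlier lower bounds for the procedure in these models, even without error. The closest results in spirit are the P-completeness proofs of Kindervater, Lenstra and Shmoys [12] for travelling salesman heuristics.

**Our Contribution.** We treat all four problems considered in [4]. Let $\delta\in(0,1)$ be any constant.

1. For the Generalized Steiner Tree and Non-Fixed Point-to-Point Connection problems, computing a run with error $1/n^\delta$ is P-hard, on planar graphs with integer lengths at most $n$. So is distinguishing output costs that differ by a factor of $2-\delta$.
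2. For the same two problems, error $1/n^3$ requires algebraic computation trees of depth $\Omega(n\log n)$ on planar graphs. In this model the time bound of [4], for constant $k\ge3$, is thus within one logarithmic factor of optimal on graphs with $O(n)$ edges. On general graphs, error $1/n^2$ requires $\Omega(n^2/r^5)$ space with $r$ passes over the edges.
3. For the $\{0,1,2\}$ Survivable Network problem, computing the output of the algorithm of [18] is P-hard with error $1/n^\delta$.
4. For the Prize Collecting Steiner Tree problem, suppose all lengths and penalties are at most $\mathrm{poly}(n)$ times the shortest length. Computing a run with error $2^{-n^\delta}$ is P-hard. However, a run with error $1/n^k$ can be computed in NC, for any constant $k$.

So, unless P = NC, the error introduced in [4] does not make the first three problems parallelizable. For the fourth it does, and it cannot be removed.

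Our lower bounds apply to all implementations of the procedure, whatever their data structures or tie-breaking rules. They do not apply to other algorithms with the same approximation factor. Our NC algorithm uses a large polynomial number of processors. Its purpose is to show where the lower bounds stop.

**Computing with Pauses.** Two subsets interact only by merging, so it is not obvious how a result can be computed once and used many times. We use one subset that absorbs the vertices one by one and pauses repeatedly. Each absorbed vertex records how long the subset has paused since its arrival. An edge leaving that vertex reads the record, and so affects the length of a later pause.

For Generalized Steiner Trees, this mechanism evaluates circuits and corrects its own errors. For Prize Collecting Steiner Trees it evaluates circuits but amplifies errors. Our parallel algorithm exploits this amplification. We bound the size of a derivation of each event by a sensitivity to the penalties, and show that after a small shift of the penalties all these sensitivities are polynomial.

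**Roadmap.** Section 2 defines the problems, and Section 3 defines runs with error. Section 4 proves the bounds for Generalized Steiner Trees. In the Appendix, Section 5 treats Prize Collecting Steiner Trees and Section 6 treats the other two problems.

## 2 Preliminaries

The graph $G=(V,E)$ is undirected, and each edge $e=(u,v)$ has a positive length $d_e$. Logarithms are to base 2.

**The Generalized Steiner Tree Problem.** Some vertices are coloured. We want a cheapest forest in which any two vertices of the same colour are connected.

**The Prize Collecting Steiner Tree Problem.** Each vertex $v$ has a penalty $\pi(v)\ge0$. We want a tree minimizing its length plus the penalties of the vertices it omits.

We use three known results.

- Evaluating a circuit of fan-in two NOR gates, listed in topological order, is P-complete under logarithmic space reductions (see [10]).
- An algebraic computation tree deciding membership in a subset of $\mathbb R^N$ with $C$ connected components has depth $\Omega(\log C)-O(N)$ [3].
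- An $r$-pass streaming algorithm that finds the lexicographically first maximal independent set of an $N$-vertex graph with constant probability needs $\Omega(N^2/r^5)$ space [2, Result 3].

## 3 The Goemans-Williamson Clustering Technique

At time 0 all subsets are singletons. Let $S_u$ be the current subset containing $u$. The *radius* $d_u(t)$ is the amount of time up to $t$ during which $S_u$ was active. While $S_u\ne S_v$, the *load* of the edge $(u,v)$ is $d_u+d_v$.

For Generalized Steiner Trees, a subset is active if it contains some but not all vertices of some colour.

For Prize Collecting Steiner Trees we use the unrooted procedure of [4]. Each subset has a *residual*, initially the penalty of its vertex. The subset is active while its residual is positive, and the residual then falls at unit rate. Residuals add when subsets merge.

**Definition.** A *run* is a sequence of edges, with nondecreasing times at which they are added. Each added edge merges two distinct subsets. The run has *error* $\epsilon$ if the following hold.

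- **(E1)** While the endpoints of $e$ are in different subsets, its load is at most $(1+\epsilon)d_e$.
- **(E2)** When $e$ is added, its load is at least $d_e$.

The exact procedure has error 0. Lemma 1 and the proof of Lemma 2 in [4] establish (E1) and (E2) for their implementation, with $\epsilon=1/n^k$.

The *value* of a run is the cost of the cheapest solution contained in its forest. For Generalized Steiner Trees and Point-to-Point Connection, this is the cost of the output after the pruning step of [9].

### 3.1 Effective Lengths

Fix a run with error $\epsilon$. The *effective length* $w_e$ is the load at which $e$ is added, or $(1+\epsilon)d_e$ if it is never added. Thus $d_e\le w_e\le(1+\epsilon)d_e$.

**Claim 1.** A singleton that remains active is merged exactly at the first moment when the load of one of its edges $e$ reaches $w_e$.

By the definition of $w$, it cannot be merged earlier. If it were not merged then, the load of $e$ would rise above $w_e$. This would contradict either (E1) or the definition of $w_e$.

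## 4 Our Construction

### 4.1 The Main Ideas

Let $H$ be the subset containing a fixed vertex $y_0$, and let $P(t)$ be the time up to $t$ that $H$ has spent inactive. Define the *clock*
$$\sigma(t)=2t-P(t).$$
It is continuous and strictly increasing, and it runs at unit rate while $H$ pauses.

Suppose $y_u$ is an active singleton until it joins $H$, and let $P_u$ be the value of $P$ at that moment. Afterwards its radius is $t-(P(t)-P_u)$. An edge from $y_u$ to a singleton that has always been active therefore has load
$$\sigma(t)+P_u. \tag{1}$$
So $P_u$ acts as a register that any number of edges can read. One arriving vertex will start each pause, and another will end it. The length of the pause is then a difference of two readings.

### 4.2 Gadgets Required

**(a) Noisy Programs.** Put $\eta=1/200$. A *program* has instructions $j=1,\dots,s$. Instruction $j$ specifies a nonempty set $U_j\subseteq\{0,\dots,j-1\}$, an index $0\le v_j<j$, and a constant $c_j\in\{0,1,2\}$. An *execution* is any sequence of registers with $X_0=0$ and
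$$X_j=X_{j-1}+\max_{u\in U_j}X_u-X_{v_j}+c_j+\xi_j,\qquad|\xi_j|\le\eta. \tag{2}$$
The program is *bounded* if $|X_j|\le4$ for all $j$ in all executions.

**Lemma 1** *A circuit of $g$ NOR gates with given inputs can be converted into a bounded program with $O(g)$ instructions. Each gate has a register which, in every execution, is within $1/8$ of twice the gate's value. The register of the last gate is $X_s$. If the fan-in is two, each $U_j$ has at most one nonzero element.*

**Proof.** The instruction with $U_j=\{0\}$, $v_j=j-1$, $c_j=0$ gives $X_j=\xi_j$. Following it with a second instruction, we can compute $\max_{u\in U}X_u-X_v+c$ with error at most $\beta=2\eta=1/100$. Call such a pair an *assignment*. One assignment computes a constant, a difference plus a constant, or $X_u^+=\max(X_u,X_0)$.

Represent false by 0 and true by 2. For a gate with input registers $a,b$, compute
$$p=1-a-b,\qquad p'=1-2p^+,\qquad \mathit{out}=2-2(p')^+.$$
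This takes eight assignments, each doubled term being subtracted twice. Suppose $a$ and $b$ are within $13\beta$ of their intended values. Then $p$ is within $28\beta$ of its intended value.

If some input is true, $p$ is negative. The register for $p^+$ is then within $\beta$ of 0, so $p'$ is within $4\beta$ of 1, and $\mathit{out}$ is within $12\beta$ of 0.

If both inputs are false, $p'$ is within $60\beta$ of $-1$ and hence negative. Then $\mathit{out}$ is within $4\beta$ of 2.

By induction, every gate has error at most $12\beta<1/8$, and all registers lie in $[-4,4]$. For a gate of arbitrary fan-in, let $a$ be the maximum of $X_0$ and the input registers, computed by one more assignment, and let $b=X_0$. $\square$

**(b) The Fan.** This gadget turns a delay into a difference in cost. It has parameters $q\ge2$, $b\ge0$ and $R$, a *hub* $h$, and *rim vertices* $z_1,\dots,z_q$. Its edges are:

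- $(y_0,h)$, of length $R-b-3$;
- the *spokes* $(h,z_i)$, of length $R$;
- the *rim edges* $(z_i,z_{i+1})$, of length $2R-2$.

The singleton $\{h\}$ is inactive. By (E2), no edge of the fan is added before time $R-b-3$.

**Lemma 2** *Consider a run with error at most $\eta/(2R)$. Suppose $P(t_0)=b+X$ at some time $t_0<R-b-3$. Suppose also that, until time $R$ or until $H$ contains the whole rim, all subsets containing rim vertices are active and $H$ is active from $t_0$ on. If $X\le1/2$, the run adds all spokes and no rim edge. If $X\ge3/2$, it adds all rim edges.*

**Proof.** Each edge of the fan is overloaded by at most $\eta$. No rim edge is added before time $R-1$. After $t_0$, and while $h$ is a singleton, the load of $(y_0,h)$ is $t-b-X$.

Let $X\le1/2$. Then $h$ joins $H$ at a time $t_h\le R-5/2+\eta$. From then on a spoke has load $2t-t_h$. By (E1), every rim vertex is in $H$ by time $R-5/4+\eta<R-1$, so it joined through its spoke.

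Let $X\ge3/2$. Then $h$ is a singleton until time $R-3/2$, so no spoke is added before time $R-3/4$. A rim edge has load $2t$. By (E1), all rim edges are added by time $R-1+\eta$. $\square$

### 4.3 The Construction Details

Given a bounded program, create vertices $y_0,x_1,y_1,\dots,x_s,y_s$. Instruction $j$ contributes:

- an edge $(y_u,x_j)$ of length $30j+10u$, for each $u\in U_j$;
- an edge $(y_{v_j},y_j)$ of length $30j+10v_j+10+c_j$.

Attach a fan with $b=10s$ and $R=100s$. Give colour $j$ to $y_{j-1}$ and $x_j$. Give colour $s+1$ to $y_s$ and the rim vertices. The hub is uncoloured.

If the vertices join $H$ in the order listed, then each $x_j$ makes $H$ inactive and each $y_j$ makes it active again.

### 4.4 Analysis

**Lemma 3** *In any run with error at most $\eta/(2R)$, the vertices $x_1,y_1,\dots,x_s,y_s$ join $H$ one at a time in this order, by time $30s+17$. The numbers $X_j=P_j-10j$ form an execution of the program.*

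**Proof.** Every edge has $w_e-d_e\in[0,\eta]$. We first define a planned history from the effective lengths, and then show that the run follows it.

In the plan, each vertex joins $H$ when the first of its edges to earlier vertices reaches its effective length. By (1), $x_j$ and $y_j$ are due at clock readings in
$$30j-\max_{u\in U_j}X_u+[0,\eta]\qquad\text{and}\qquad30j+10+c_j-X_{v_j}+[0,\eta],$$
respectively. Inductively $X_0,\dots,X_{j-1}$ begin an execution, so they lie in $[-4,4]$. The two readings therefore lie in $[30j-4,30j+5]$ and $[30j+6,30j+17]$. Hence the planned order is the stated one.

Between these two readings $H$ pauses, so their difference is $P_j-P_{j-1}=10+X_j-X_{j-1}$. This is (2). Since $t\le\sigma(t)$, the plan ends by time $30s+17$, before any edge of the fan can be added.

In the plan, the load of an edge increases strictly until its later endpoint is due, and is then at most its effective length. So, as long as the run has followed the plan, the next edges to reach their effective lengths join the next vertex to $H$, and do so at the planned time. Claim 1 and induction complete the proof. $\square$

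**Theorem 4** *Fix $\delta\in(0,1)$. Given a fan-in two NOR circuit and its inputs, one can construct in logarithmic space a number $C$ and a planar Generalized Steiner Tree instance, with integer lengths at most $n$, having the following property. Every run with error $1/n^\delta$ has value at most $C$ if the circuit outputs false, and at least $(2-\delta)C$ if it outputs true.*

**Proof.** Take the program of Lemma 1, preceded by enough dummy assignments that $s$ exceeds a constant depending on $\delta$. Use the construction with $q=s^{\lceil2/\delta\rceil}$. Then $n^{-\delta}\le s^{-2}\le\eta/(2R)$, and all lengths are at most $200s\le n$.

Each $x_j$ and each $y_j$ has at most one earlier neighbour other than $y_0$. So the program's graph is a forest plus one vertex, which is planar. The fan is planar and is attached by a single edge.

By Lemmas 1 and 3, Lemma 2 applies with $X=X_s$. If the output is false, there is no rim edge in the forest, and the value is at most $C=(q+2s+1)R$. If the output is true, all rim edges are in the forest, and all are needed to connect the rim. The value is then at least $(q-1)(2R-2)$, which is at least $(2-\delta)C$ for large $s$. $\square$

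The next proof makes the procedure measure a union of intervals, a task whose $\Omega(n\log n)$ complexity goes back to Fredman and Weide [6].

**Theorem 5** *An algebraic computation tree that outputs the forest, pruned or not, of a run with error $1/n^3$ on planar Generalized Steiner Tree instances with real lengths has depth $\Omega(n\log n)$.*

**Proof.** Let $\alpha\in[2,2N]^N$. Form a star with uncoloured centre $y_0$. For each $i$ it has two leaves of colour $i$, at distances $\alpha_i$ and $\alpha_i+2$. One more leaf $y$ is at distance $2N+4$. Attach a fan with $q=2$, $b=4$ and $R=4N+20$, and give $y$ and the rim a new common colour. Then $n=2N+5$, and each edge is overloaded by $O(1/N^2)$.

By Claim 1, a leaf arrives when the clock equals the effective length of its edge. Before $y$ arrives, $H$ is active exactly when the clock lies between the arrival readings of the two leaves of some colour. Let $\mu$ be the measure of $\bigcup_i[\alpha_i,\alpha_i+2]$. When $y$ arrives, $P=2N+4-\mu\pm O(1/N)$. So Lemma 2 applies with $X=2N-\mu\pm O(1/N)$.

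If $\alpha$ is a permutation of $(2,4,\dots,2N)$, then $\mu=2N$ and the rim edge is absent. If two coordinates of $\alpha$ are equal, then $\mu\le2N-2$, so the rim edge is present and survives pruning. Hence the set of $\alpha\in[2,2N]^N$ for which the output omits the rim edge has at least $N!$ components. Membership in the box takes $O(N)$ comparisons, so the bound follows from [3]. $\square$

**Theorem 6** *An $r$-pass streaming algorithm that, with constant probability, computes a run with error $1/n^2$ for Generalized Steiner Trees needs $\Omega(n^2/r^5)$ space. Here the output, consisting of the edges and their times, counts towards the space.*

**Proof.** Consider a graph on $\{1,\dots,N\}$. Vertex $i$ is in the lexicographically first maximal independent set exactly when no smaller neighbour is. This defines a circuit of $N$ NOR gates of arbitrary fan-in. Apply Lemma 1, with nine assignments per gate, and the construction with $q=2$. Then $n=\Theta(N)$.

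Each input edge contributes one element to one set $U_j$. It therefore contributes one edge to our instance, computable from its endpoints alone. All other edges are fixed, so the stream can be translated as it is read. For large $N$, Lemma 3 applies. The times in the run determine every $P_j$, and hence the independent set. The bound follows from [2]. $\square$

# Appendix

## 5 The Prize Collecting Steiner Tree Problem

In this section the input lengths and penalties are integers written in binary. An instance is *$\kappa$-balanced* if each of them is at most $n^\kappa$ times the shortest length.

### 5.1 The Lower Bound

An arriving vertex can no longer start a pause, so we need a different instruction. A *reflection program* has $X_0=0$ and
$$X_j=2X_{j-1}-\max_{(i,c)\in I_j}(X_i+c), \tag{3}$$
where $I_j$ consists of one or two pairs, each with $i<j$ and $c$ an integer. We call the maximum the *operand*.

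**Lemma 7** *A fan-in two NOR circuit with $g$ gates and given inputs can be converted in logarithmic space into a reflection program with $\Theta(g^2)$ instructions. All registers and constants have magnitude at most $B=2^{4g}$. The last register is $2^g$ if the circuit outputs true, and $-2^g$ otherwise.*

**Proof.** Represent true by 1 and false by $-1$. If gate $l$ has value $f$, we store both $2^if$ and $-2^if$, for all $l\le i\le4g-3l$. Multiples of the circuit's inputs are available as $X_0+c$. Since both signs are stored, it suffices to treat an OR gate $f=\max(x,y)$.

We use two routines. Each starts and ends with the latest register equal to 0.

- The operands $-z,\ 2z$ produce the registers $z,\ 0$. This stores $z$.
- The operands $-ax,\ -2ay,\ 4ax,\ 8ay$ produce the registers $ax,\ 2a(x+y),\ 4ay,\ 0$. This stores $2a(x+y)$.

Let $A=2^i$. By the first routine, we can store $\pm Af$ if $\pm A'f$ are available as operands for $A'\in\{A,2A\}$. Now
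$$A'f=\max(A'x,\ A'y),\qquad -A'f=\max\big({-A'}(x+y)-A',\ -A'\big),$$
and the second routine with $a=-A'/2$ stores $-A'(x+y)$.

The multiples of $x$ and $y$ used here are signed powers of two from $2^{i-1}$ to $2^{i+3}$. These have been stored for every earlier gate, and no magnitude exceeds $B$. For the last gate, finish with one instruction whose operand is $-2^g$ times its value. $\square$

**Theorem 8** *Fix $\delta\in(0,1)$. On 2-balanced Prize Collecting Steiner Tree instances, given a number $C$, it is P-hard to distinguish the case that every run with error $2^{-n^\delta}$ has value at most $C$ from the case that every such run has value at least $(2-\delta)C$.*

**Proof.** Take the program of Lemma 7. Let it have $s$ instructions, where we may assume $s$ is large, and put $K=4B$.

Create vertices $y_0,\dots,y_s$. For each $(i,c)\in I_j$, add an edge $(y_i,y_j)$ of length $K(3j+i+2)-c$, keeping the shorter of two parallel edges. Attach a fan with $b=Ks$, $R=10K(s+1)$ and $q=s^{\lceil2/\delta\rceil}$. For $j<s$, give $y_j$ penalty $2K(j+1)$. Give $y_s$ and the rim vertices penalty $2qR$, and give the hub penalty 0.

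All lengths are at least $4K$, so the instance is 2-balanced. Since $R=2^{O(s)}$ and $n^\delta\ge s^2$, the error is at most $3^{-s}\eta/(2R)$. So each edge is overloaded by at most $3^{-s}\eta$.

We plan that $H=\{y_0,\dots,y_{j-1}\}$ becomes inactive at time $2Kj$, and that $y_j$ joins it after a pause $p_j\in(0,2K)$. The union then has exactly the residual of $y_j$. For $j<s$ it therefore becomes inactive at time $2K(j+1)$, as planned.

Put $X_j=P_j-Kj$. At time $2Kj+p$ during the pause, the edge $(y_i,y_j)$ has load
$$(2Kj+p)+(2Kj-P_{j-1}+P_i)=K(3j+i+1)+p-X_{j-1}+X_i.$$
So the first edge at $y_j$ reaches its effective length when
$$p_j=K+X_{j-1}-\max_{(i,c)\in I_j}(X_i+c)+\xi_j,\qquad0\le\xi_j\le3^{-s}\eta.$$
As $X_j=X_{j-1}+p_j-K$, this is (3) with noise $\xi_j$. Each instruction at most triples the largest earlier deviation and adds $\xi_j$. Hence every register is within $1/2$ of its exact value.

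In particular $|p_j-K|\le2B+1<K$, so the plan is consistent. Each $y_j$ would remain active beyond its planned arrival, so the last paragraph of the proof of Lemma 3 shows that the run follows the plan.

Now apply Lemma 2 with $X=X_s$. If the circuit outputs false, the forest is a spanning tree of length at most $C=(q+s+1)R$. If it outputs true, every subtree of the forest either omits a rim vertex or contains all rim edges. The value is then at least $(q-1)(2R-2)\ge(2-\delta)C$. $\square$

### 5.2 A Parallel Algorithm

Fix constants $\kappa$ and $k$, let $\epsilon=1/n^k$, and take a $\kappa$-balanced instance. Scale it so that the shortest length is $M$, a perfect square of size $n^{O(1)}$ to be chosen later.

**Schedules.** A *schedule* $\tau$ describes a partition that coarsens over time. The entry $\tau(u,v)\in[0,\infty]$ is the time from which $u$ and $v$ share a subset. A schedule and penalties determine all residuals and radii, without reference to lengths.

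**Lemma 9** *Let $N_L(t)$ be the number of subsets meeting $L$ at time $t$. The residual of a subset $S$ at time $t$ is*
$$\max_{L\subseteq S}\Big(\pi(L)-\int_0^tN_L\Big). \tag{4}$$
*Moreover:*

*(a) Merging earlier or raising penalties never makes an active vertex inactive.*

*(b) If the finite entries of the schedule and the penalties each change by at most $\gamma$, and infinite entries stay infinite, then every radius changes by $O(n^3\gamma)$.*

*(c) The radii, and the first time each vertex is inactive, are computable in NC.*

**Proof.** Expression (4) is correct at time 0, and it adds when subsets merge. Between merges, every nonempty $L$ loses at unit rate, while $L=\emptyset$ contributes 0. So (4) evolves exactly as the residual does. Part (a) follows, since coarser partitions enlarge $S$ and reduce $N_L$.

For (b), the two partitions coincide outside a set of times of measure at most $2n\gamma$. When they coincide, (4) shows that the residuals differ by at most $3n^2\gamma$. The activity of a vertex can then differ only if one of its two residuals lies in $(0,3n^2\gamma]$. Between consecutive merges, this lasts for time at most $3n^2\gamma$ in each schedule.

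For (c), residuals are computed along the merge tree by additions and maps $x\mapsto\max(0,x-c)$. Tree contraction [15] evaluates these in NC. Each subset is active for the smaller of its initial residual and its lifetime. $\square$

Put
$$\ell_e=\lceil(1+\epsilon/2)d_e\rceil,\qquad\Lambda=7n\sqrt M,\qquad\Pi=\pi(V)+n\Lambda.$$
For $0\le\lambda\le\Lambda$, the *$\lambda$-run* is the exact run with lengths $\ell$ and penalties $\pi(v)+\lambda$. In it, tight edges are processed immediately, in a fixed order. A subset *dies* when its residual reaches zero, but only after the merges at that instant. Thus every merge involves a subset that has not died. All events occur by time $\Pi$. Let $\tau_\lambda$ be the schedule of this run.

If $\lambda\le\lambda'$, then $\tau_{\lambda'}\le\tau_\lambda$. Otherwise, take the first edge of the $\lambda$-run whose endpoints are still separate, at the time of its addition, in the $\lambda'$-run. Before that time the $\lambda'$-run has coarser partitions. By Lemma 9(a) its radii are no smaller, so the edge is tight there too, a contradiction. It follows that all radii are nondecreasing in $\lambda$.

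**Facts.** Fix $\lambda$, and cut each edge $e$ into $\ell_e$ unit pieces. The vertices and cut points are called *points*. A vertex $u$ *covers* itself and the points on its edges within distance $d_u$ of it. In the $\lambda$-run, no point is covered from two different subsets.

A *fact* is a triple $[p,q,t]$, with $p,q$ an unordered pair of points and $t$ an integer in $[0,\Pi+6n]$. It is *true* if, at time $t$ of the $\lambda$-run, one subset covers both $p$ and $q$. There are polynomially many facts. A set $\mathcal F$ of facts defines a schedule, in which two vertices share a subset at time $t$ if a chain of facts with times at most $t$ links them.

The *$\mathcal F$-wave* of a vertex $x$ is the set of pairs (point, time) reachable from $(x,0)$ by these moves:

- from $(p,t)$ to $(p',t+1)$, if $p'$ is equal or adjacent to $p$;
- from $(p,t)$ to $(q,t)$, if $[p,q,t']\in\mathcal F$ for some $t'\le t$.

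Let $\mathcal F_x$ consist of $\mathcal F$ and all $[x,p,t]$ with $(p,t)$ in this wave. Let $t_x$ be the first time at which $x$ is inactive under the schedule of $\mathcal F_x$ and the penalties $\pi+\lambda$. Define $\Phi(\mathcal F)$ by adding to $\mathcal F$, for every $x$, all facts $[p,q,t]$ such that $t\le t_x$ and both $(p,t)$ and $(q,t)$ are in the wave of $x$.

Let $\Psi$ be $\Phi$ applied $1+\lfloor\log n\rfloor$ times. By Lemma 9, both operators are monotone and computable in NC. The *size* of a fact $f$ is the least number of nodes in a derivation tree for $f$, where a node with children $J$ must belong to $\Psi(J)$.

Start with $\mathcal F^0=\emptyset$. Form the directed graph with an arc $f\to f'$ whenever $f'\in\Psi(\mathcal F^i\cup\{f\})$. Let $\mathcal F^{i+1}$ be the set of facts reachable from $\Psi(\mathcal F^i)$. This is the standard way of evaluating small derivation trees in parallel; see Ruzzo [16] and Ullman and Van Gelder [17].

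**Lemma 10** *Every fact in $\mathcal F^i$ is true, and every fact of size less than $2^i$ is in $\mathcal F^i$.*

**Proof.** For the first part, it suffices to show that $\Phi$ preserves truth. Let $\mathcal F$ consist of true facts. We show by induction on the integer $t\le t_x$ that $S_x$ covers $p$ at time $t$ whenever $(p,t)$ is in the wave of $x$.

Moves of the second kind preserve this property, so it holds for $t=0$. Suppose it holds up to $t$, and $t+1\le t_x$. On $[0,t+1)$, the partition of the $\lambda$-run is then at least as coarse as that of $\mathcal F_x$. By Lemma 9(a), $S_x$ is active throughout $[t,t+1)$. This justifies the moves of the first kind.

For the second part, take a smallest derivation of a fact $f$ of size less than $2^{i+1}$. At most one child has size $2^i$ or more. The other children are in $\mathcal F^i$ by induction on $i$. The exceptional child, if there is one, is in $\mathcal F^{i+1}$ by induction on size. Hence $f\in\mathcal F^{i+1}$. $\square$

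The next lemma is the main step.

**Lemma 11** *Let $7n\le\lambda\le\Lambda$. The schedule defined by the facts of size at most $2\Pi$ is entrywise at most $\tau_{\lambda-7n}+6n$.*

**Proof.** We choose a nearby run with small sensitivities, and derive its events with a small delay.

*Choosing the run.* For a fixed sequence of merges and deaths, the event times of the $\mu$-run are affine in $\mu$. The values of $\mu$ producing that sequence form an interval, and there are finitely many sequences. The sum of the final radii is nondecreasing in $\mu$ and lies in $[0,n\Pi]$. So some $\mu\in(\lambda-7n,\lambda-6n)$ is interior to such an interval and gives this sum a slope of at most $\Pi$. Fix this $\mu$. Each final radius has slope at most $\Pi$, and every vertex starts active since $\mu>0$.

*Sensitivities.* In the $\mu$-run, the *expiry* $E_S$ of an active subset is the current time plus its residual. For a dead subset it is the time of death. Write the radius of $u$ as $t-\mathrm{lag}_u$ while $S_u$ is active, and as $E_{S_u}-\mathrm{lag}_u$ while $S_u$ is dead. Define
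$$c(S)=2\,\frac{dE_S}{d\mu},\qquad a_u=-\frac{d\,\mathrm{lag}_u}{d\mu}.$$
Initially $c=2$ and $a=0$. Consider a merge at time $t$ along $e=(u,v)$, with $u$ in an active subset $S$.

- Suppose $v$ is in an active subset $S'$. Then $2t-\mathrm{lag}_u-\mathrm{lag}_v=\ell_e$, and the new expiry is $E_S+E_{S'}-t$. Hence
$$c(S\cup S')=c(S)+c(S')+a_u+a_v. \tag{5}$$
- Suppose $v$ is in a dead subset $D$. Then $t-\mathrm{lag}_u+E_D-\mathrm{lag}_v=\ell_e$. The union has expiry $E_S$, and each lag in $D$ grows by $t-E_D$. Hence, for every $z\in D$,
$$a_z\ \text{ increases by }\ a_u+a_v+c(D). \tag{6}$$

All these numbers are therefore nonnegative, and $a_z+c(S_z)/2$ never decreases. Its last value is the slope of the final radius of $z$. So at all times,
$$c(S)+a_u+a_v\le2\Pi\qquad\text{for }u,v\in S. \tag{7}$$

*Invariants.* There are fewer than $n$ merges. There are at most $n$ deaths, since the number of active subsets never rises. Let event $i$ occur at time $t_i$, with $t_0=0$, and put $T_i=\lceil t_i\rceil+3i$. Then
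$$T_i<t_i+6n,\qquad (T_i-1)-T_{i-1}\ge t_i-t_{i-1}+1.$$

The *core* of an active subset consists of its vertices that have been active from time 0. Cores unite when two active subsets merge, and are unchanged when a dead subset is absorbed. We prove three statements for each subset $S$ that is active after event $i$ or dies at event $i$. Covering refers to time $t_i$ of the $\mu$-run.

- **(A)** If $u\in S$ covers $p$, then $(p,T_i)$ is in the $J$-wave of a core vertex, for some set $J$ of facts of total size at most $a_u$.
- **(B)** There is a set $J_S$ of total size at most $c(S)-2$ with this property. For each event $j$ that united two parts of the core of $S$, the $J_S$-waves of two vertices, one from each part, share a pair with time $T_j$.
- **(C)** If $u,v\in S$ cover $p,q$, then $[p,q,T_i]$ has size at most $c(S)+a_u+a_v$.

*Proof of (A) and (B).* Both are trivial for $i=0$. Assume all three statements for earlier events. A point covered by $u$ at time $t_i$ is within $t_i-t_{i-1}+1$ of a point it covered at time $t_{i-1}$. So just before event $i$, statement (A) holds for all active subsets with $T_i-1$ in place of $T_i$. This settles every subset that does not merge at event $i$.

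Suppose event $i$ is a merge along $(u,v)$, with $u$ in an active subset. Some point $p'$ covered by $v$ is equal or adjacent to a point covered by $u$. So a wave from the core on $u$'s side reaches $(p',T_i)$, using facts of total size at most $a_u$.

If $v$'s side is active, a wave from its core also reaches $(p',T_i)$, using total size at most $a_v$. Then (B) follows from (5), and (A) is inherited from the two sides.

If $v$'s side is a subset $D$ that died at event $j$, let $z\in D$ cover $q$. By (C) for $D$, the fact $[p',q,T_j]$ has size at most $c(D)+a_v+a_z$. With this fact the wave reaches $(q,T_i)$. Then (A) follows from (6), and (B) is unchanged.

*Proof of (C).* Let $\mathcal F$ be the union of $J_S$ and the two sets that (A) gives for $p$ and $q$. Its total size is at most $c(S)+a_u+a_v-2$. So it suffices to show that $[p,q,T_i]\in\Psi(\mathcal F)$.

The cores from which the core of $S$ was built form a binary tree. For a node $L$, let $\mathrm{start}(L)=T_j$ if event $j$ created it, and 0 if it is a leaf. Let $\mathrm{end}(L)$ be the start of its parent, or $T_i$ at the root. We prove the following by induction on $|L|$. At the root it gives (C).

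> Applying $\Phi$ to $\mathcal F$ a total of $1+\lfloor\log|L|\rfloor$ times yields every fact $[p,q,t]$ such that $\mathrm{start}(L)\le t\le\mathrm{end}(L)$ and $(p,t),(q,t)$ lie in $\mathcal F$-waves of members of $L$.

Descend from $L$, always to a largest child, to obtain a path $\{x\}=L_0\subset L_1\subset\dots\subset L_r=L$. Let $\mathcal F'$ be the result of the first $\lfloor\log|L|\rfloor$ applications. Each node below $L$ and off this path has at most $|L|/2$ members, so its facts are already in $\mathcal F'$.

We claim that, from time $\mathrm{start}(L_j)$ on, the $\mathcal F'$-wave of $x$ contains the $\mathcal F$-waves of all members of $L_j$. Use induction on $j$. At time $\mathrm{start}(L_j)$, the wave of $x$ contains the shared pair given by (B). The facts of the other child of $L_j$ take it to every pair with that time in the waves of that child. All later pairs of those waves are reached from these, which proves the claim.

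Consequently, in the schedule of $\mathcal F'_x$, every node $Q\subseteq L$ lies within one subset from time $\mathrm{start}(Q)$ on. Given $t\le\mathrm{end}(L)$, choose $j$ with $\mathrm{start}(L_j)\le t\le\mathrm{end}(L_j)$. By (4), the residual of the subset containing $x$ at time $t$ is at least
$$\pi(L_j)+\lambda|L_j|-\mathrm{end}(L_j)-\sum_Q\mathrm{start}(Q),$$
where $Q$ ranges over the $|L_j|-1$ internal nodes contained in $L_j$.

Replace $\lambda$ by $\mu$ in this expression, and each of its $|L_j|$ times $T_h$ by $t_h$. The result is a residual in the $\mu$-run, so it is nonnegative. Since $T_h-t_h<6n<\lambda-\mu$, the displayed expression is positive. Hence $x$ stays active through $\mathrm{end}(L)$, and one more application of $\Phi$ yields the required facts. This proves (C).

*Conclusion.* By (C) and (7), an edge $(u,v)$ added at event $i$ gives a fact $[u,v,T_i]$ of size at most $2\Pi$. So the schedule in the lemma is at most $\tau_\mu+6n\le\tau_{\lambda-7n}+6n$. $\square$

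**Theorem 12** *For all constants $\kappa,k>0$, a run with error $1/n^k$ for a $\kappa$-balanced Prize Collecting Steiner Tree instance can be computed in NC.*

**Proof.** For $j=1,\dots,\sqrt M$ in parallel, take $\lambda_j=7nj$ and compute $\mathcal F^i$ for the least $i$ with $2^i>2\Pi$. This takes $O(\log n)$ stages, each in NC. Let $\theta_j$ be the resulting schedule, and put $\lambda_0=0$. By Lemmas 10 and 11,
$$\tau_{\lambda_j}\le\theta_j\le\tau_{\lambda_{j-1}}+6n.$$

The *final load* of an edge $(u,v)$ under a schedule $\theta$ is $d_u+d_v$ at time $\theta(u,v)$, computed with the original penalties $\pi$. Call $e$ *eligible* if $\theta_j(e)$ is finite and its final load under $\theta_j$ is at least $(1+\epsilon/4)d_e$. Take a minimum spanning forest of the eligible edges with weights $\theta_j(e)$, and add each of its edges at time $\theta_j(e)$. This gives one candidate run for each $j$. We check (E1) and (E2) using Lemma 9(c), and output a candidate that passes.

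It remains to show that some candidate passes. The sum of $\min(\tau_\lambda(u,v),2\Pi)$ over all unordered pairs is nonincreasing in $\lambda$ and is at most $n^2\Pi$. So for some $j$ it falls by at most $\gamma_0=n^2\Pi/\sqrt M$ between $\lambda_{j-1}$ and $\lambda_j$. If $\sqrt M>n^2$, then $\gamma_0<\Pi$, and no entry changes from infinite to finite in this step. With $\gamma=\gamma_0+6n+\Lambda$, we get
$$\tau_{\lambda_j}\le\theta_j\le\tau_{\lambda_j}+\gamma.$$

By Lemma 9(b), final loads under any schedule in this range differ from those of the $\lambda_j$-run by at most some $\zeta=O(n^3\gamma)$. Since $\Pi\le n^{\kappa+1}M+7n^2\sqrt M$, we have $\zeta=O(n^{\kappa+7}\sqrt M)$. So we can choose $M=n^{O(1)}$ with $\sqrt M>n^2$ and $\zeta+1\le\epsilon M/8$.

Every edge added by the $\lambda_j$-run has final load $\ell_e$ there, so it is eligible. Hence the schedule of the candidate is at most $\tau_{\lambda_j}+\gamma$. It is also at least $\theta_j$, so it lies in the same range.

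In the candidate, every final load is therefore at most $\ell_e+\zeta\le(1+\epsilon)d_e$, which is (E1). Every added edge is eligible, so its final load is at least $(1+\epsilon/4)d_e-2\zeta\ge d_e$, which is (E2). $\square$

This run may add an edge between two inactive subsets. If desired, such an addition can be postponed until one side is reactivated, or dropped if that never happens. No radius changes.

## 6 Other Applications

**Non-Fixed Point-to-Point Connection Problem.** We are given equally many sources and destinations, and want a cheapest forest in which they balance in every component. A subset is active when they do not balance in it.

**Theorem 13** *Theorems 4, 5 and 6 also hold for Non-Fixed Point-to-Point Connection.*

**Proof.** In Section 4.3, make each $y_j$ a source and each $x_j$ a destination. In Theorem 5, make the nearer leaf of each colour a source and the farther one a destination, and make $y$ a source. In both cases make the rim vertices sources. Add a path of $q+1$ destinations with unit edges, joined to $y_0$ by an edge of length $4R$.

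This path cannot join $H$ before time $2R$. Until then, or until $H$ contains the whole rim, every subset in the earlier proofs has the same activity as before. So those proofs apply.

The bound $C$ grows by $q+4R$, which is negligible for large $s$. If all rim edges are added, the forest contains at most one spoke. Every rim vertex needs that spoke to reach a destination, so all rim edges are again needed. $\square$

**The $\{0,1,2\}$ Survivable Network Problem.** Each vertex has a label in $\{0,1,2\}$, and each pair needs as many edge-disjoint paths as the smaller of its labels. The algorithm of [18], as used in [4], runs the procedure twice.

When all labels are 2, the first run selects a spanning tree. The second run starts with zero radii and chooses among the remaining edges. Its subsets are the 2-edge-connected components of the edges selected so far. A subset is active when exactly one selected edge leaves it. Error is defined by (E1) and (E2) in each run.

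**Theorem 14** *For any constant $\delta\in(0,1)$, deciding whether a given edge is in the output of this algorithm is P-hard, even if all labels are 2 and both runs may have error $1/n^\delta$.*

**Proof.** Take the graph of Section 4.3 for the program of Lemma 1, without the fan. Add a tree with unit lengths. It consists of a path $y_0,g_1,\dots,g_q,z$, where $q=s^{\lceil2/\delta\rceil}$, together with the edges $(g_j,x_j)$ and $(g_j,y_j)$ for $1\le j\le s$. Finally, add the edges $(y_0,z)$ of length $100s$ and $(y_s,z)$ of length $110s+1$. For large $s$, every edge is overloaded by at most $\eta$.

The first run selects the unit tree, since all other lengths are at least 30. In the second run, the subsets active at the start are its leaves: $z$ and all the $x_j$ and $y_j$.

The arrival of $x_j$ brings $g_j$ into $H$. Two tree edges then leave $H$, so it pauses. After $y_j$ arrives, only one does, so $H$ resumes. The proof of Lemma 3 therefore applies.

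By (1), the edge $(y_0,z)$ is due at a clock reading in $100s+[0,\eta]$, and $(y_s,z)$ at a reading in $100s+1-X_s+[0,\eta]$. So the first is added if the circuit outputs false, and the second if it outputs true. This ends the run. The added edge survives pruning, because $z$ has only one other selected edge. $\square$
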